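# Optimality conditions for the continuous final open pit problem with active slope constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the continuous *Final Open Pit* problem with a capacity constraint. Amaya, Hermosilla and Molina found necessary conditions for 3D pits whose slope constraint is inactive, and left the active case open. We treat that case for bounded measurable densities of gain and effort. When the maximal slope is continuous, bounded away from zero and continuously differentiable in depth, we prove a multiplier rule involving a measure on paths of maximal slope. When it is also of class $C^{1,1}$, we obtain one-sided integral inequalities on almost every fall line of the wall, with a single price for capacity. These inequalities and their pointwise version off the fall lines characterize first-order optimality, provided the initial profile is stable, the effort is bounded away from zero and the densities have one-sided limits in depth. Such a price may fail to exist in 2D, and also in 3D if the gradient of the maximal slope is only Hölder continuous.

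**Keywords** Final open pit · Optimality conditions · Gradient constraints · Transport rays

## 1 Introduction

The design of an open pit mine starts with the choice of the region to be excavated. This region should have the largest possible value, its walls must not collapse, and its extraction must fit within a given capacity. Since the work of Lerchs and Grossmann [12], the problem has mostly been studied through block models. In the continuous model of Alvarez et al [1], a pit is instead described by its depth function, whose slope is bounded by a quantity $\kappa$ depending on position and depth. The resulting problem is in general not convex.

Griewank and Strogies [10] proved duality results for this model under a convex-likeness condition. Ekeland and Queyranne [8] showed that the problem without capacity is dual to a transportation problem, which yields optimality conditions in that case. For the problem with capacity, Amaya et al [2] derived a maximum principle for 2D pits. For 3D pits they showed that the gain, net of a multiple of the effort, vanishes on the wall, assuming that the slope stays uniformly below its bound on the whole excavated region [2, Theorem 2]. They posed the removal of this assumption as an open problem. The assumption is restrictive, since one expects a wall cut through waste to be as steep as possible. Later, Molina et al [13] applied Pontryagin's principle to open pit planning and handled profiles of two variables through a semi-continuous formulation.

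Gradient constraints have also been studied outside mining. The decomposition of a domain into transport rays, with a balance of mass on each ray, is central to the Monge problem; see Evans and Gangbo [9], Caffarelli et al [6], Klartag [11] and, for general Lagrangians, Assouline and Manini [3]. Cavalletti et al [7] use a related decomposition on null hypersurfaces. Bianchini and Gloyer [5] solved an Euler–Lagrange equation along rays, for a fixed convex gradient constraint and a differentiable, strictly monotone integrand. In the pit problem the constraint depends on the unknown, the gain may jump and change sign, and the capacity couples all the rays.

Our purpose is to remove the inactivity assumption of [2], for bounded measurable densities and an arbitrary bounded domain. We require $\kappa$ to be bounded away from zero and, together with its derivative in depth, bounded and continuous up to the boundary. Under these hypotheses Theorem 1 gives a multiplier rule. Our main result, Theorem 2, is sharper and applies to 3D pits with $\kappa\in C^{1,1}$. It provides one price of capacity at which, on almost every fall line, no upper portion is worth deepening and no lower portion is worth giving up. The densities just below and just above the wall enter separately, whereas the 2D result of [2] uses their convex hull. In normal form, and when one-sided limits exist, these conditions imply first-order optimality in turn. An example shows that they can fail in 2D, or if $\kappa$ is only $C^{1,\tau}$ with $\tau<1$.

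The proofs rest on an exact description of the admissible variations (Lemmas 1 and 2), which shows that variations can be chosen independently on different fall lines. The ray coordinates of Lemma 5 adapt the arguments of [6, 9, 11]. The last step of Theorem 1 is a Kantorovich duality argument in the spirit of [8]. Obtaining a multiplier from Lyapunov's convexity theorem is a classical idea; see Aumann and Perles [4].

Section 2 describes the admissible variations and proves the multiplier rule. Section 3 contains the main theorem, the resulting Euler–Lagrange equation and the example. Section 4 lists some remaining questions.

## 2 The open pit problem with a continuous maximal slope

Let $\Omega\subset\mathbb R^n$ be bounded and open. The 2D and 3D problems correspond to $n=1$ and $n=2$. A profile $p$ assigns a depth $p(x)$ to each $x\in\overline\Omega$. We write $u_\pm=\max\{\pm u,0\}$.

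### 2.1 Statement of the problem

A locally Lipschitz function $p$ on $\Omega$ is *stable* if

$$L_p(x):=\limsup_{x'\to x\leftarrow x''}\frac{|p(x')-p(x'')|}{|x'-x''|}\le\kappa(x,p(x)),\qquad\forall x\in\Omega .$$

Along any Lipschitz curve $\gamma$ in $\Omega$, a stable function satisfies

$$\Big|\frac{d}{ds}p(\gamma)\Big|\le\kappa(\gamma,p(\gamma))\,|\dot\gamma|\quad\text{a.e.}\tag{1}$$

Given an initial profile $p_0$, let $\mathcal P$ be the set of stable $p\in\mathrm{Lip}(\overline\Omega)$ with $p\ge p_0$ in $\Omega$ and $p=p_0$ on $\partial\Omega$. The total gain and effort are

$$G(p)=\int_\Omega\int_{p_0(x)}^{p(x)}g(x,z)\,dz\,dx,\qquad E(p)=\int_\Omega\int_{p_0(x)}^{p(x)}e(x,z)\,dz\,dx .$$

A profile is *feasible* if it belongs to $\mathcal P$ and $E(p)\le c_{\max}$. The problem is

$$\text{Maximize } G(p)\text{ over all feasible } p.\tag{P}$$

**Definition 1** A feasible profile $\bar p$ is *first-order optimal* if $G(q)\le G(\bar p)+o(\|q-\bar p\|_\infty)$ for feasible $q$, as $\|q-\bar p\|_\infty\to0$.

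Every global solution of (P), and every local solution in the uniform norm, is first-order optimal.

### 2.2 Standing assumptions

We assume that $c_{\max}>0$, that $p_0\in\mathrm{Lip}(\overline\Omega)$, and that $g,e:\Omega\times\mathbb R\to\mathbb R$ are bounded Borel functions with $e\ge0$. The functions $\kappa$ and $\partial_z\kappa$ are continuous on $\overline\Omega\times\mathbb R$, with

$$0<\kappa_0\le\kappa\le\kappa_1,\qquad|\partial_z\kappa|\le K.$$

These hypotheses on $\kappa$ are somewhat stronger than those of [2], where for instance $\kappa$ may vanish.

We fix a feasible profile $\bar p$ and set

$$\bar\kappa(x)=\kappa(x,\bar p(x)),\qquad k(x)=\partial_z\kappa(x,\bar p(x)),\qquad\Omega_0=\{\bar p>p_0\}.$$

### 2.3 Basics on steepest paths and admissible variations

A *path* is a 1-Lipschitz map $\gamma:[0,\ell]\to\overline\Omega$ with $\ell\ge0$. We call it *steepest* if

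$$\bar p(\gamma(s))=\bar p(\gamma(0))-\int_0^s\bar\kappa(\gamma(r))\,dr,\qquad\forall s\in[0,\ell].$$

Such a path climbs the wall at the maximal slope. Its parameter length $\ell$ is at most $\ell_0:=(\max\bar p-\min\bar p)/\kappa_0$, and by (1) it has unit speed while it is in $\Omega$.

The set $\Gamma$ of steepest paths is closed under restriction and concatenation. Extending paths by their final value, we give $\Gamma$ the topology of uniform convergence together with convergence of $\ell$. It is compact by the Arzelà–Ascoli theorem. The weight

$$w(\gamma)=\exp\Big(-\int_0^\ell k(\gamma(s))\,ds\Big)$$

is continuous on $\Gamma$ and multiplicative under concatenation. We use three subsets of $\Omega$:

- $\Omega^\downarrow$ consists of the points from which no steepest path reaches $\partial\Omega$.
- $\Omega^\uparrow$ consists of the points reached by no steepest path starting in $\{\bar p=p_0\}$.
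- $F$ consists of the points lying on no steepest path with $\ell>0$.

As we shall see, the pit can be deepened on $\Omega^\downarrow$ and made shallower on $\Omega^\uparrow$. By compactness, these two sets are open and $F$ is Borel. Clearly $\Omega^\uparrow\subset\Omega_0$, $F\subset\Omega^\downarrow$ and $F\cap\Omega^\uparrow=F\cap\Omega_0$. By concatenation, every $\gamma\in\Gamma$ satisfies

$$\gamma(0)\in\Omega^\downarrow\Rightarrow\gamma([0,\ell])\subset\Omega^\downarrow,\qquad\gamma(\ell)\in\Omega^\uparrow\Rightarrow\gamma([0,\ell])\subset\Omega^\uparrow.\tag{2}$$

**Definition 2** A bounded Borel function $\phi$ on $\Omega$ is *monotone* if there is a null set $N$ such that

$$\phi(\gamma(\ell))\ge w(\gamma)\,\phi(\gamma(0))$$

for every steepest path contained in $\Omega$ with both ends outside $N$. We denote by $\mathcal M$ the convex cone of monotone functions, and set

$$T=\{\phi\in\mathcal M\mid\phi\le0\text{ a.e. outside }\Omega^\downarrow,\ \ \phi\ge0\text{ a.e. outside }\Omega^\uparrow\}.$$

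A Lipschitz function is monotone if $\dot\phi+k\phi\ge0$ along steepest paths in $\Omega$, where the dot denotes differentiation along the path. If $\phi$ is monotone, so are $\phi_+$ and $-\phi_-$. Hence (2) gives

$$\phi\in\mathcal M\quad\Longrightarrow\quad\hat\phi:=\phi_+1_{\Omega^\downarrow}-\phi_-1_{\Omega^\uparrow}\in T.\tag{3}$$

The function $\psi=\exp\big((K+1)(\max\bar p-\bar p)/\kappa_0\big)\ge1$ satisfies $\dot\psi\ge(K+1)\psi$ along steepest paths. It follows that $-1/\psi$ is monotone, and that

$$\dot\psi+k\psi\ge1,\qquad-1_{\Omega^\uparrow}/\psi\in T.\tag{4}$$

The next two lemmas identify $T$ as the cone of admissible variations.

**Lemma 1** *Let $q\in\mathcal P$ and $u=q-\bar p$. Then $u\le0$ outside $\Omega^\downarrow$ and $u\ge0$ outside $\Omega^\uparrow$. There is $\phi\in T$ with $\|\phi-u\|_\infty=o(\|u\|_\infty)$, uniformly in $q$. If $\kappa$ is concave in $z$, then $u\in T$.*

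*Proof* Along a steepest path in $\Omega$, (1) gives

$$\dot u\ge\bar\kappa-\kappa(\cdot,\bar p+u)\ge-K|u|.\tag{5}$$

By Gronwall's lemma, each of the properties $u>0$ and $u\ge0$ persists along the path.

If $x\notin\Omega^\downarrow$, follow a steepest path from $x$ to its first boundary point. There $u=0$, so $u(x)\le0$. If $x\notin\Omega^\uparrow$, take a steepest path from $\{\bar p=p_0\}$ to $x$ and start it at its last point in that set. There $u\ge0$, and the rest of the path is in $\Omega$, so $u(x)\ge0$.

By (5) and the continuity of $\partial_z\kappa$, we have $\dot u+ku\ge-\varepsilon$ for a constant $\varepsilon=o(\|u\|_\infty)$. We may take $\varepsilon=0$ if $\kappa$ is concave in $z$. By (4), $u+\varepsilon\psi\in\mathcal M$. The operation (3) is pointwise 1-Lipschitz and leaves $u$ unchanged. It therefore maps $u+\varepsilon\psi$ to an element of $T$ within distance $\varepsilon\|\psi\|_\infty$ of $u$. □

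Taking $q=p_0$, we see that $\Omega^\uparrow=\Omega_0$ whenever $p_0$ is stable.

**Lemma 2** *For each $\phi\in T$ there are $M\ge0$ and profiles $q_t\in\mathcal P$, defined for small $t>0$, such that $\|q_t-\bar p\|_\infty\le Mt$ and $(q_t-\bar p)/t\to\phi$ in $L^1(\Omega)$ as $t\downarrow0$.*

*Proof* Put $\Theta=e^{K(\ell_0+1)}$ and $M=\Theta\sup|\phi|$. Let $N$ contain all the exceptional null sets in Definition 2, and fix $\varepsilon>0$. By Lusin's theorem there is a compact set $Q\subset\Omega\setminus N$, with $|\Omega\setminus Q|<\varepsilon$, on which $\phi$ and $1_{\{\phi>0\}}$ are continuous. Then $Q_+=Q\cap\{\phi>0\}$ is a compact subset of $\Omega^\downarrow$. The function $\chi$ equal to $\phi$ on $Q$ and to $-M$ elsewhere is upper semicontinuous.

*1. Construction.* For any path $\gamma$ in $\Omega$, not necessarily steepest, let $\zeta$ solve

$$\dot\zeta=-\kappa(\gamma,\zeta),\qquad\zeta(0)=\max\{p_0,\bar p+t\chi\}(\gamma(0)).$$

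Define $q_t(x)$ as the supremum of $\zeta(\ell)$ over the paths in $\Omega$ ending at $x$. It is finite, and paths with $\ell=0$ give

$$q_t\ge\max\{p_0,\bar p+t\chi\}\ge\bar p-Mt.\tag{6}$$

If the segment $[x,x']$ lies in $\Omega$, appending it to the paths ending at $x$ yields

$$q_t(x')\ge q_t(x)-|x-x'|\max\big\{\kappa(\xi,z)\mid\xi\in[x,x'],\ |z-q_t(x)|\le\kappa_1|x-x'|\big\}.$$

Thus $q_t$ is locally $\kappa_1$-Lipschitz, and it is stable because $\kappa$ is continuous.

*2. Nearly optimal paths.* Set $v=\zeta-\bar p(\gamma)$ and $d=\frac{d}{ds}\bar p(\gamma)+\bar\kappa(\gamma)$, so that $d\ge0$ by (1). Then $\dot v=-\tilde kv-d$, where $\tilde k=\int_0^1\partial_z\kappa(\gamma,\bar p(\gamma)+rv)\,dr$. Hence

$$v(s)=e^{-\int_0^s\tilde k}\,v(0)-\int_0^se^{-\int_r^s\tilde k}\,d(r)\,dr,\qquad-Mt\le v(0)\le t\sup|\phi|.\tag{7}$$

By (6), only paths with $v(\ell)\ge-(M+1)t$ matter in the supremum, and we consider only these. They satisfy

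$$\kappa_0\ell\le\zeta(0)-\zeta(\ell)\le\kappa_0\ell_0+(2M+1)t,$$

so $\ell\le\ell_0+1$ for small $t$. Then (7) gives $v\le Mt$, $\int_0^\ell d=O(t)$ and $\|v\|_\infty=O(t)$. In particular, $|q_t-\bar p|\le Mt$.

It also follows that any sequence of such paths with $t_j\to0$ has a subsequence converging to some $\gamma\in\Gamma$, along which $\exp(-\int_0^{\ell_j}\tilde k_j)\to w(\gamma)$. Finally, by (7),

$$v(\ell)>0\quad\Longrightarrow\quad v(0)>0\quad\Longrightarrow\quad\gamma(0)\in Q_+\ \text{ and }\ v(0)=t\chi(\gamma(0)).\tag{8}$$

*3. Boundary values.* We claim that $q_t\le\bar p$ in a fixed neighborhood of $\partial\Omega$ for all small $t$. Otherwise, (8) and Step 2 would produce a steepest path from $Q_+$ to $\partial\Omega$, contradicting $Q_+\subset\Omega^\downarrow$.

Since also $q_t\ge p_0$, the function $q_t-\bar p$ tends to zero at $\partial\Omega$. It is locally $2\kappa_1$-Lipschitz, so its extension by zero is Lipschitz on $\mathbb R^n$. Therefore $q_t\in\mathcal P$.

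*4. Convergence on $Q$.* Let $x\in Q$, and suppose that

$$\theta:=\limsup_{t\downarrow0}\frac{q_t(x)-\bar p(x)}t>\phi(x).$$

Choose $t_j\to0$ and paths $\gamma_j\to\gamma\in\Gamma$ ending at $x$ with $v_j(\ell_j)/t_j\to\theta$.

We claim that $\gamma$ lies in $\Omega$ and that $v_j(0)=t_j\chi(\gamma_j(0))$ for large $j$. If $x\in\Omega^\uparrow$, both facts hold because $\gamma$ lies in $\Omega_0$ by (2). If $x\notin\Omega^\uparrow$, then $\theta>\phi(x)\ge0$, and both follow from (8) and (2).

Now (7) and the semicontinuity of $\chi$ give $\theta\le w(\gamma)\chi(\gamma(0))$. If $\gamma(0)\in Q$, the right-hand side is at most $\phi(x)$ by monotonicity. If not, it equals $-w(\gamma)M\le-\sup|\phi|\le\phi(x)$. Both cases contradict the choice of $\theta$. Together with (6), this proves that $(q_t-\bar p)/t\to\phi$ on $Q$.

By dominated convergence, $\limsup_{t\downarrow 0}\|(q_t-\bar p)/t-\phi\|_{L^1}\le2M\varepsilon$. Since $M$ does not depend on $\varepsilon$, a diagonal argument completes the proof. □

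**Lemma 3** *Let $\bar p$ be first-order optimal, $\phi\in T$ and $t_j\downarrow0$. If $\liminf_j\,[G(\bar p+t_j\phi)-G(\bar p)]/t_j>0$, then*

$$E(\bar p)=c_{\max}\qquad\text{and}\qquad\limsup_j\,[E(\bar p+t_j\phi)-E(\bar p)]/t_j\ge0 .$$

*Proof* The functionals $G$ and $E$ are Lipschitz on $L^1(\Omega)$. Replacing $\bar p+t_j\phi$ by the profile $q_{t_j}$ of Lemma 2 thus changes them by $o(t_j)$. If the conclusion failed, $q_{t_j}$ would be feasible for large $j$, with $G(q_{t_j})-G(\bar p)\ge ct_j$ for some $c>0$. As $\|q_{t_j}-\bar p\|_\infty\le Mt_j$, this contradicts Definition 1. □

### 2.4 Optimality conditions for a continuous maximal slope

A *multiplier pair* is a nonzero $(\eta,\bar\lambda)\in\{0,1\}\times(-\infty,0]$ such that $\bar\lambda\,(E(\bar p)-c_{\max})=0$.

The values of $g$ and $e$ on the graph of $\bar p$ can be changed without altering (P). For measurable data, optimality conditions must therefore involve limits at the wall. We write $\underline g(x)$ and $\overline g(x)$ for the essential lower and upper limits of $g(x,z)$ as $z\to\bar p(x)$, and define $\underline e,\overline e$ likewise.

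**Theorem 1** *Under the standing assumptions, let $\bar p$ be first-order optimal. Then there are a multiplier pair $(\eta,\bar\lambda)$, a function $f\in L^\infty(\Omega)$ and a finite positive measure $\pi$ on the steepest paths contained in $\Omega$ such that:*

1. *$f\ge\eta\underline g+\bar\lambda\overline e$ a.e. on $\Omega^\downarrow$, and $f\le\eta\overline g+\bar\lambda\underline e$ a.e. on $\Omega^\uparrow$;*
2. *the image of $w\pi$ under $\gamma\mapsto\gamma(0)$ is $f_+dx$, and the image of $\pi$ under $\gamma\mapsto\gamma(\ell)$ is $f_-dx$.*

*Moreover, $\eta=1$ if $E(\bar p)<c_{\max}$, or if $\underline e>0$ on a subset of $\Omega^\uparrow$ of positive measure.*

*Proof* *1. The multiplier pair.* The functionals

$$A(\phi)=\int_\Omega(\underline g\phi_+-\overline g\phi_-),\qquad B(\phi)=\int_\Omega(\overline e\phi_+-\underline e\phi_-)$$

are concave and convex, respectively. By Fatou's lemma, $A(\phi)$ is at most the lower limit in Lemma 3, and $B(\phi)$ is at least the upper limit.

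If $E(\bar p)<c_{\max}$, then $A\le0$ on $T$, and we take $(\eta,\bar\lambda)=(1,0)$. Otherwise, the convex cone

$$\{(r,r')\mid r\le A(\phi)\text{ and }r'\ge B(\phi)\text{ for some }\phi\in T\}$$

misses the quadrant $\{r>0,\ r'<0\}$. Separating them gives a multiplier pair with $\eta A+\bar\lambda B\le0$ on $T$. In both cases, the functions $a=\eta\underline g+\bar\lambda\overline e$ and $b=\eta\overline g+\bar\lambda\underline e$ satisfy $a\le b$ and

$$\int_\Omega(a\phi_+-b\phi_-)\le0,\qquad\forall\phi\in T.\tag{9}$$

If $\eta=0$, testing (9) with $-1_{\Omega^\uparrow}/\psi$ gives $\underline e=0$ a.e. on $\Omega^\uparrow$. This proves the last assertion.

*2. The function $f$.* Let $a'=a$ on $\Omega^\downarrow$ and $a'=\min\{a,0\}$ elsewhere. Let $b'=b$ on $\Omega^\uparrow$ and $b'=\max\{b,0\}$ elsewhere. For $\phi\in\mathcal M$, (3) and (9) give

$$\min_{a'\le f\le b'}\int f\phi=\int(a'\phi_+-b'\phi_-)\le\int(a\hat\phi_+-b\hat\phi_-)\le0 .$$

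The set $\{a'\le f\le b'\}$ is convex and weak\* compact in $L^\infty$, the set $\mathcal M$ is convex, and the pairing is bilinear and separately continuous. By the minimax theorem [15], the minimum in $f$ and the supremum in $\phi$ can be exchanged. Hence a single $f$ satisfies item 1 and $\int f\phi\le0$ for all $\phi\in\mathcal M$.

*3. The measure $\pi$.* As $\pi$ ranges over the finite positive measures on $\Gamma$, the pairs of images in item 2 form a convex cone. This cone is weak\* closed, because probability measures give a compact convex base not containing zero.

Suppose that $(f_+dx,f_-dx)$ lies outside the cone. By separation there are $u_0,u_1\in C(\overline\Omega)$ with

$$w(\gamma)u_0(\gamma(0))\le u_1(\gamma(\ell))\quad\forall\gamma\in\Gamma,\qquad\int(u_0f_+-u_1f_-)>0.$$

The function $\phi(x)=\max\{w(\gamma)u_0(\gamma(0))\mid\gamma\in\Gamma,\ \gamma(\ell)=x\}$ is upper semicontinuous by compactness and monotone by concatenation. It satisfies $u_0\le\phi\le u_1$, so $\int f\phi>0$. This contradicts Step 2. Thus item 2 holds for some $\pi$ on $\Gamma$.

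Finally, discard the paths meeting $\partial\Omega$ and redefine $f$ by item 2. The new images are dominated by the old ones, so they are still mutually singular with bounded densities. By (2), the discarded paths start outside $\Omega^\downarrow$ and end outside $\Omega^\uparrow$. Hence $f$ can only increase on $\Omega^\downarrow$ and decrease on $\Omega^\uparrow$, and item 1 is preserved. □

As a consequence, the multiplier equation of [2, Theorem 2] holds wherever the slope constraint is inactive, whatever happens elsewhere.

**Corollary 1** *In Theorem 1, suppose that $g$ and $e$ are continuous in $z$. Then*

$$\eta g(x,\bar p(x))+\bar\lambda e(x,\bar p(x))=0\quad\text{a.e. on }\Omega_0\cap\{|\nabla\bar p|<\bar\kappa\}.$$

*Proof* Paths with $\ell=0$ contribute equally to the mutually singular measures $f_\pm dx$, so they carry no mass. Thus $f=0$ a.e. on $F$. Every differentiability point with $|\nabla\bar p|<\bar\kappa$ belongs to $F$, and $F\cap\Omega_0\subset\Omega^\downarrow\cap\Omega^\uparrow$. Item 1 gives the result. □

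Theorem 1 does not distinguish the two sides of a discontinuity. To do so, we define, for a bounded Borel function $h(x,z)$, its values just below and just above the wall:

$$h^\downarrow(x)=\liminf_{t\downarrow0}\frac1t\int_0^th(x,\bar p(x)+z)\,dz,\qquad h^\uparrow(x)=\limsup_{t\downarrow0}\frac1t\int_0^th(x,\bar p(x)-z)\,dz.\tag{10}$$

They equal the one-sided limits of $h(x,\cdot)$ whenever those exist. For $h=\eta g+\bar\lambda e$, the one-sided strengthening of (9) is

$$\int_\Omega(h^\downarrow\phi_+-h^\uparrow\phi_-)\,dx\le0,\qquad\forall\phi\in T.\tag{11}$$

**Lemma 4** *Suppose that (11) holds for a multiplier pair with $\eta=1$. If the averages in (10) converge for a.e. $x$, then $\bar p$ is first-order optimal. If $\kappa$ is concave in $z$ and $h$ is nonincreasing in $z$, then $\bar p$ is a global solution of (P).*

*Proof* Let $q$ be feasible and $u=q-\bar p$. Since $\bar\lambda(E(q)-E(\bar p))\ge0$,

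$$G(q)-G(\bar p)\le\int_\Omega\int_0^{u(x)}h(x,\bar p(x)+z)\,dz\,dx.$$

In the first case, dominated convergence shows that the right-hand side equals $\int(h^\downarrow u_+-h^\uparrow u_-)+o(\|u\|_\infty)$. By Lemma 1 and (11), this is at most $o(\|u\|_\infty)$. In the second case, the right-hand side is at most $\int(h^\downarrow u_+-h^\uparrow u_-)$, which is nonpositive because $u\in T$. □

## 3 The 3D open pit problem

We now show that (11) is necessary for 3D pits with a sufficiently regular $\kappa$, and we reduce it to conditions on individual curves.

### 3.1 Standing assumptions

In addition to the assumptions of Sect. 2.2, we require the following.

**(H)** $n\ge2$, and $\kappa$ extends to a function on $\mathbb R^{n+1}$ that lies between two positive constants and has a bounded Lipschitz gradient.

The densities $g$ and $e$ remain merely bounded and measurable, and no further regularity of $\bar p$ is assumed.

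### 3.2 Basics on fall lines

A *fall line* is a maximal curve $\gamma:(\alpha,\beta)\to\Omega$ whose restrictions to compact intervals are steepest paths, up to a shift of the parameter. It has a lower end $\gamma(\alpha)$ and an upper end $\gamma(\beta)$ in $\overline\Omega$, which are not counted as points of the line. Let $R$ be the union of all fall lines.

**Lemma 5** *Under (H), the following hold.*

1. *$\bar p$ is differentiable at each point of $R$. Each such point lies on exactly one fall line, and $\dot\gamma=-\nabla\bar p/\bar\kappa$ along it.*
2. *There is a Borel set $\Sigma\subset R$, covered by countably many Lipschitz hypersurfaces, that meets each fall line exactly once.*
3. *Let $\gamma_y:(\alpha_y,\beta_y)\to\Omega$ be the fall line with $\gamma_y(0)=y\in\Sigma$. The map $X(y,s)=\gamma_y(s)$ is a Borel isomorphism onto $R$, its Jacobian $J$ is positive a.e., and*
$$\int_Ru\,dx=\int_\Sigma\int_{\alpha_y}^{\beta_y}u(\gamma_y(s))\,J(y,s)\,ds\,d\mathcal H^{n-1}(y),\qquad\forall u\in L^1(R).\tag{12}$$
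4. *The set $\Omega\setminus(F\cup R)$ is null.*

*Proof* *1. The characteristic equations.* Let $\gamma$ be a steepest path in $\Omega$, and put $\nu=\bar\kappa(\gamma)\dot\gamma$ and $\omega(s)=\exp\int_0^sk(\gamma)$. Take a Lipschitz $\xi:[0,\ell]\to\mathbb R^n$ with $\|\xi\|:=\|\xi\|_\infty+\|\dot\xi\|_\infty\le1$, such that $\gamma+\xi$ stays in $\Omega$. Set $\Delta=\bar p(\gamma+\xi)-\bar p(\gamma)$.

We have $|\Delta|\le C|\xi|$ and $|\dot\gamma+\dot\xi|\le1+\dot\gamma\cdot\dot\xi+|\dot\xi|^2/2$. Applying (1) to $\gamma+\xi$ and expanding $\kappa$ at $(\gamma,\bar p(\gamma))$, we get

$$\dot\Delta+k\Delta\ge-\nabla_x\kappa\cdot\xi-\nu\cdot\dot\xi-C\|\xi\|^2.$$

Multiplying by $\omega$ and integrating gives

$$[\omega\Delta]_0^\ell\ge-\int_0^\ell\omega\,(\nabla_x\kappa\cdot\xi+\nu\cdot\dot\xi)\,ds-C\|\xi\|^2,\tag{13}$$

with $C$ independent of $\gamma$. If $\xi$ vanishes at both ends, we apply (13) to $\pm t\xi$ and let $t\to0$; the integral must then vanish. Hence $(\omega\nu)'=\omega\nabla_x\kappa$, and with $\zeta=\bar p(\gamma)$,

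$$\dot\gamma=\nu/\kappa,\qquad\dot\zeta=-\kappa,\qquad\dot\nu=\nabla_x\kappa-(\partial_z\kappa)\,\nu,\tag{14}$$

where $\kappa$ and its derivatives are evaluated at $(\gamma,\zeta)$. By (H), this system has a unique global flow, which is Lipschitz on bounded sets. Inequality (13) now reads

$$[\omega(\Delta+\nu\cdot\xi)]_0^\ell\ge-C\|\xi\|^2.\tag{15}$$

*2. Regularity of the direction field.* Let $R_\varepsilon$ be the set of midpoints of steepest paths of length $2\varepsilon$ that stay at distance at least $\varepsilon$ from $\partial\Omega$. These sets are compact, and they increase to $R$ as $\varepsilon\downarrow0$.

Let $x\in R_\varepsilon$ be the midpoint of such a path, and let $\nu_x$ be the value of $\nu$ there. Apply (15) to each half of the path, with $\xi$ affine, equal to $v$ at $x$ and to zero at the other end. The first half gives a lower bound and the second an upper bound, so that

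$$|\bar p(x+v)-\bar p(x)+\nu_x\cdot v|\le C_\varepsilon|v|^2\qquad\text{for }|v|\le\delta_\varepsilon,\tag{16}$$

with $\delta_\varepsilon>0$ independent of $x$. Thus $\nabla\bar p(x)=-\nu_x$, and item 1 follows from uniqueness for (14).

Let $x,x'\in R_\varepsilon$ with $r=|x-x'|\le\delta_\varepsilon/2$, and let $|v|=r$. Using (16), expand $\bar p(x+v)$ at $x$ and at $x'$, and $\bar p(x)$ at $x'$. Subtraction yields $|(\nu_x-\nu_{x'})\cdot v|\le6C_\varepsilon r^2$. Therefore $\nabla\bar p$ is Lipschitz on $R_\varepsilon$.

*3. The cross-section.* For $x\in R$ and $s\in\mathbb R$, let $X(x,s)$ be the first component of the solution of (14) with initial value $(x,\bar p(x),-\nabla\bar p(x))$. This map is Lipschitz on $R_\varepsilon\times[-\ell_0,\ell_0]$. The end parameters $\alpha_x,\beta_x$ are Borel functions of $x$, because being a steepest path in $\Omega$ on a given compact interval is a Borel condition on $X(x,\cdot)$.

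Enumerate the rationals as $z_1,z_2,\dots$. Let $\Sigma_i$ consist of the points of $R\cap\{\bar p=z_i\}$ whose fall line meets none of the levels $z_1,\dots,z_{i-1}$. Since $\bar p$ decreases strictly along fall lines, the Borel set $\Sigma=\bigcup_i\Sigma_i$ meets each line exactly once.

By (16), nearby points $x,x'$ of $R_\varepsilon\cap\{\bar p=z_i\}$ satisfy $|\nu_x\cdot(x'-x)|\le C_\varepsilon|x'-x|^2$. As $\nu_x$ is continuous on $R_\varepsilon$ and $|\nu_x|\ge\kappa_0$, this set is locally contained in a Lipschitz graph. Item 2 follows.

*4. Change of variables.* The map $X$ is a Borel bijection from $\{(y,s)\mid y\in\Sigma,\ \alpha_y<s<\beta_y\}$ onto $R$, hence a Borel isomorphism. It is Lipschitz on countably many pieces, so the area formula gives (12).

For $x\in R_\varepsilon$, let $s_i(x)$ be the time at which the component $\zeta$ of the solution in Step 3 equals $z_i$. This function is Lipschitz, since $\dot\zeta$ is negative and bounded away from zero. On the lines through $\Sigma_i$ we have $X^{-1}(x)=(X(x,s_i(x)),-s_i(x))$. Thus $X^{-1}$ is also Lipschitz on countably many pieces, and it maps null sets to null sets. The image of $\{J=0\}$ is null by (12), so $J>0$ a.e.

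Finally, a point of $\Omega\setminus(F\cup R)$ is an end of a fall line. It therefore lies in the image under $X$ of the graph of $y\mapsto\alpha_y$ or of $y\mapsto\beta_y$. These graphs are null in $\Sigma\times\mathbb R$ by Fubini's theorem, which proves item 4. □

We record two consequences of item 1 and concatenation. A steepest path in $\Omega$ with $\ell>0$ and both ends in $F\cup R$ lies on a single fall line. Also, a fall line whose upper end belongs to $\Omega$ is contained in $\Omega^\downarrow$, since by maximality no steepest path can follow it past that end.

### 3.3 Optimality conditions

On the fall line $\gamma_y$ we use the weights

$$W(y,s)=\exp\Big(-\int_0^sk(\gamma_y(r))\,dr\Big),\qquad m(y,s)=W(y,s)\,J(y,s).$$

The factor $J$ measures the spreading of neighboring lines, and $W$ accounts for the dependence of $\kappa$ on depth. Along $\gamma_y$, the inequality of Definition 2 says that $\phi/W$ is nondecreasing.

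**Theorem 2** *Assume (H), and let $\bar p$ be first-order optimal. Then there is a multiplier pair $(\eta,\bar\lambda)$ such that $h=\eta g+\bar\lambda e$ has the following properties.*

1. *$h^\downarrow\le0$ a.e. on $F$, and $h^\uparrow\ge0$ a.e. on $F\cap\Omega_0$.*
2. *For $\mathcal H^{n-1}$-a.e. $y\in\Sigma$ and every $s\in(\alpha_y,\beta_y)$,*
$$\int_s^{\beta_y}h^\downarrow(\gamma_y(r))\,m(y,r)\,dr\le0\qquad\text{if }\gamma_y(s)\in\Omega^\downarrow,\tag{17}$$
$$\int_{\alpha_y}^sh^\uparrow(\gamma_y(r))\,m(y,r)\,dr\ge0\qquad\text{if }\gamma_y(s)\in\Omega^\uparrow.\tag{18}$$

*Moreover, $\eta=1$ if $E(\bar p)<c_{\max}$, or if*

$$\liminf_{t\downarrow0}\frac1t\int_0^te(x,\bar p(x)-z)\,dz>0\quad\text{on a subset of }\Omega^\uparrow\text{ of positive measure.}\tag{19}$$

*Conversely, suppose that a feasible $\bar p$ satisfies items 1 and 2 for a multiplier pair with $\eta=1$. If the averages in (10) converge a.e., then $\bar p$ is first-order optimal. If $\kappa$ is concave in $z$ and $h$ is nonincreasing in $z$, then $\bar p$ is a global solution of (P).*

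*Proof* *1. Limit functionals.* Choose $t_j\downarrow0$ such that the functions $g(x,\bar p(x)+t_jr)$ and $e(x,\bar p(x)+t_jr)$ of $(x,r)$ converge weak\* in $L^\infty(\Omega\times\mathbb R)$, to $g_*$ and $e_*$ respectively. For every bounded Borel $\phi$,

$$G_*(\phi):=\int_\Omega\int_0^{\phi(x)}g_*(x,r)\,dr\,dx=\lim_j\frac{G(\bar p+t_j\phi)-G(\bar p)}{t_j}.$$

Define $E_*$ in the same way. By Lemma 3, the set

$$\mathcal R=\{(G_*(\phi),E_*(\phi))\mid\phi\in T\}$$

misses the quadrant $\{r>0,\ r'<0\}$. It contains the origin. If $E(\bar p)<c_{\max}$, then $G_*\le0$ on $T$.

*2. The set $\mathcal R$ is convex.* Let $\rho:F\cup R\to F\cup\Sigma$ be the Borel map that fixes the points of $F$ and sends $\gamma_y(s)$ to $y$. Its fibers are points or rectifiable curves. They are Lebesgue null because $n\ge2$.

Given $\phi_0,\phi_1\in T$, define an $\mathbb R^2$-valued Borel measure on $F\cup\Sigma$ by

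$$\mu(S)=\int_{\rho^{-1}(S)}\int_{\phi_0(x)}^{\phi_1(x)}(g_*,e_*)(x,r)\,dr\,dx.$$

It has no point masses, so it is nonatomic. By Lyapunov's theorem, a finite nonatomic measure with values in a finite-dimensional space has convex range [14, Theorem 5.5]. For $\theta\in[0,1]$ we may thus choose $S$ with $\mu(S)=\theta\mu(F\cup\Sigma)$.

Let $\phi=\phi_1$ on $\rho^{-1}(S)$ and $\phi=\phi_0$ elsewhere. A steepest path in $\Omega$ with both ends in $F\cup R$ has its ends in the same fiber of $\rho$. Since $\Omega\setminus(F\cup R)$ is null, $\phi$ is monotone. The sign conditions are pointwise, so $\phi\in T$. By the choice of $S$,

$$(G_*,E_*)(\phi)=(1-\theta)(G_*,E_*)(\phi_0)+\theta\,(G_*,E_*)(\phi_1).$$

*3. The multiplier pair.* If $E(\bar p)<c_{\max}$, take $(\eta,\bar\lambda)=(1,0)$. Otherwise, separate $\mathcal R$ from the quadrant. In both cases we obtain a multiplier pair with $\eta G_*+\bar\lambda E_*\le0$ on $T$. For $\phi\in T$, Fatou's lemma gives

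$$\int_\Omega(h^\downarrow\phi_+-h^\uparrow\phi_-)\le\lim_j\frac1{t_j}\int_\Omega\int_0^{t_j\phi(x)}h(x,\bar p(x)+z)\,dz\,dx=\eta G_*(\phi)+\bar\lambda E_*(\phi)\le0.$$

This is (11). If $\eta=0$, then $\bar\lambda<0$ and $h^\uparrow$ equals $\bar\lambda$ times the lower limit in (19). Testing (11) with $-1_{\Omega^\uparrow}/\psi$ shows that (19) fails.

*4. Inequality (11) implies items 1 and 2.* The cone $T$ contains $1_S$ for every Borel $S\subset F$, and $-1_S$ for every Borel $S\subset F\cap\Omega_0$. This gives item 1.

Fix $s\in\mathbb Q$, and let $S$ be any Borel set of points $y\in\Sigma$ with $\alpha_y<s<\beta_y$ and $\gamma_y(s)\in\Omega^\downarrow$. Put $\phi(\gamma_y(r))=W(y,r)$ for $y\in S$ and $s<r<\beta_y$, and $\phi=0$ elsewhere. This function is monotone, and it belongs to $T$ by (2). From (11) and (12),

$$\int_S\int_s^{\beta_y}h^\downarrow m\,dr\,d\mathcal H^{n-1}(y)\le0.$$

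Hence (17) holds for a.e. $y$ and all rational $s$. It extends to all $s$, since $\Omega^\downarrow$ is open and the integral is continuous in $s$. The same argument with $-W1_{\{r<s\}}$ proves (18).

*5. The converse.* By Lemma 4, it suffices to deduce (11) from items 1 and 2. Let $\phi\in T$. The contribution of $F$ to (11) is nonpositive by item 1.

Since $J>0$ a.e., a null subset of $\Omega$ meets almost every fall line in a null set of parameters. Thus, for a.e. $y$ and outside such a set, $\phi/W$ is nondecreasing along $\gamma_y$ and is positive only in $\Omega^\downarrow$. For $c>0$, the set $\{\phi/W>c\}$ is then, up to a null set, an interval $(s_c,\beta_y)$, which $\gamma_y$ maps into $\Omega^\downarrow$ by (2). Letting $s\downarrow s_c$ in (17) and integrating in $c$, we find

$$\int_{\alpha_y}^{\beta_y}h^\downarrow\phi_+J\,dr=\int_0^\infty\int_{s_c}^{\beta_y}h^\downarrow m\,dr\,dc\le0.$$

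In the same way, (18) gives $\int h^\uparrow\phi_-J\,dr\ge0$. Integrating over $\Sigma$ yields (11). □

*Remark 1* Suppose that $p_0$ is stable and that $e$ is bounded away from zero. Then either $\bar p=p_0$ and the capacity is not saturated, or (19) holds. Hence $\eta=1$. If in addition $g$ and $e$ have one-sided limits in depth, as piecewise constant block models do, then the existence of a pair $(1,\bar\lambda)$ satisfying items 1 and 2 is equivalent to first-order optimality.

For densities continuous in depth, the pointwise equation of [2] becomes a zero-mean condition on fall lines, and the slope multiplier is an explicit function.

**Corollary 2** *Assume (H), and let $\bar p$ be first-order optimal. Suppose that $p_0$ is stable, that $g$ and $e$ are continuous in $z$, and that $e(\cdot,\bar p)$ is not a.e. zero on $\Omega_0$. Then there is a multiplier pair $(1,\bar\lambda)$ such that $\bar h=g(\cdot,\bar p)+\bar\lambda e(\cdot,\bar p)$ has the following properties.*

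1. *$\bar h=0$ a.e. on $F\cap\Omega_0$.*
2. *For almost every fall line contained in $\Omega_0$ whose upper end is not on $\partial\Omega$,*
$$\int_{\alpha_y}^{\beta_y}\bar h(\gamma_y(s))\,m(y,s)\,ds=0.$$
3. *Define $\sigma$ on $\Omega_0$ by $\sigma=0$ outside $R$ and*
$$\sigma(\gamma_y(s))=\frac1{m(y,s)}\int_{\alpha_y}^s\bar h(\gamma_y(r))\,m(y,r)\,dr.$$
*Then $\sigma\in L^1(\Omega_0)$, $\sigma\ge0$ and $\sigma\,(\bar\kappa-|\nabla\bar p|)=0$ a.e., and*
$$-\operatorname{div}\Big(\sigma\frac{\nabla\bar p}{\bar\kappa}\Big)-k\sigma=\bar h\quad\text{in }\mathcal D'(\Omega_0).$$

*Proof* Here $\Omega^\uparrow=\Omega_0$, condition (19) holds, and $h^\downarrow=h^\uparrow=\bar h$. Item 1 is immediate from Theorem 2. A line as in item 2 lies in $\Omega^\downarrow\cap\Omega^\uparrow$, so we may let $s\to\alpha_y$ in (17) and $s\to\beta_y$ in (18).

Write $H(s)=\int_{\alpha_y}^s\bar hm\,dr$. By (2), the part of $\gamma_y$ in $\Omega_0$ corresponds to a possibly empty interval $(\alpha_y,s_y)$, and $H\ge0$ there by (18). Since $W$ is bounded above and away from zero, $\sigma J=H/W\le C\int_{\alpha_y}^{\beta_y}J\,dr$. Fall lines have length at most $\ell_0$, so (12) gives $\sigma\in L^1$. Also, $|\nabla\bar p|=\bar\kappa$ on $R$.

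For $\varphi\in C_c^\infty(\Omega_0)$ we have $(\varphi/W)'=(\dot\varphi+k\varphi)/W$ along $\gamma_y$. Hence

$$\int_{\alpha_y}^{s_y}\sigma\Big(\frac{\nabla\bar p}{\bar\kappa}\cdot\nabla\varphi-k\varphi\Big)J\,ds=-\int_{\alpha_y}^{s_y}H\,(\varphi/W)'\,ds=\int_{\alpha_y}^{s_y}\bar h\varphi J\,ds.$$

There are no boundary terms. Indeed, $H(\alpha_y)=0$. At $s_y$, either $\gamma_y(s_y)\notin\Omega_0$ and $\varphi$ vanishes, or $s_y=\beta_y$ and $H(s_y)=0$ by item 2. Integrating over $\Sigma$ and using item 1 gives the equation. □

*Remark 2* If $n=2$ and $\kappa$ is constant, (14) shows that fall lines are segments normal to the contour lines. Then $m(y,s)=|1+s\,c(y)|$, where $c(y)$ is the curvature of the contour, defined a.e. as the tangential derivative of $-\nabla\bar p/\kappa$. For a circular pit, the net gain is thus weighted by the distance to the axis.

Steps 4 and 5 above show that the conditions of Theorem 2 are equivalent to (11), which also makes sense without (H). The next example shows that (11) can fail at a global solution if $n=1$, or if the gradient of $\kappa$ is only Hölder continuous, with any exponent less than one.

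**Example 1** Let $n=2$ and $1/2<\tau<1$. Put

$$U(r)=\frac{|r|^{1+\tau}}{1+\tau},\qquad V(r)=\int_0^{|r|}\frac{1+U(s)}{s^\tau}\,ds,\qquad\bar p(x)=x_1\,(1+U(x_2)).$$

Let $D=\{|x_1|\le1,\ V(x_2)\le x_1^2/2\}$. Its halves $D_\pm=D\cap\{\pm x_1>0\}$ have the same positive area. Take an open disc $\Omega\supset D$ and a smooth function $b_1\ge0$ vanishing exactly on $D$, and set $\kappa(x,z)=|\nabla\bar p(x)|+b_1(x)$. Since

$$|\nabla\bar p|^2=(1+U(x_2))^2+x_1^2|x_2|^{2\tau},$$

we have $\kappa\ge1$ and $\kappa\in C^{1,2\tau-1}$.

Let $p_0=\bar p-b_2$, where $b_2$ is smooth, positive in $\Omega$ and zero on $\partial\Omega$. Take $e\equiv1$ and $c_{\max}=E(\bar p)$, and define $g$ by the following table.

| | $x\in D_+$ | $x\in D_-$ | $x\notin D$ |
|---|---|---|---|
| $z<\bar p(x)$ | $4$ | $-4$ | $4$ |
| $z>\bar p(x)$ | $4$ | $-2$ | $-4$ |

Every steepest path with $\ell>0$ stays in $D$, because $|\nabla\bar p|<\kappa$ elsewhere. Hence $\Omega^\downarrow=\Omega^\uparrow=\Omega$ and $\pm1_D\in T$.

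The axis $x_2=0$ is a gradient line of $\bar p$. Off the axis, so are the level curves of $V(x_2)-x_1^2/2$, since the gradient of this function is orthogonal to $\nabla\bar p$. Following such a curve and then the axis, we obtain a steepest path from any point of $D_+$ to the origin. Symmetrically, a steepest path leads from the origin to any point of $D_-$.

Let $q$ be feasible and $u=q-\bar p$. By (5), $u\le u(0)$ on $D_+$ and $u\ge u(0)$ on $D_-$. With $I=\int_D|u-u(0)|+\int_{\Omega\setminus D}|u|$, it follows that

$$G(q)-G(\bar p)=-4I+2\int_{D_-}u_+ .$$

The capacity constraint reads $\int_\Omega u\le0$, which gives $|D|\,u(0)\le I$. Therefore

$$\int_{D_-}u_+\le\tfrac12|D|\,u(0)_++I\le\tfrac32I,$$

and $G(q)-G(\bar p)\le-I\le0$. So $\bar p$ is a global solution.

However, (11) with $\phi=1_D$ gives $\eta+\bar\lambda\le0$, while $\phi=-1_D$ gives $\bar\lambda\ge0$. No multiplier pair satisfies both.

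The same computation applies for $n=1$, with $\bar p(x)=x$, $D=[-1,1]$, $\Omega=(-2,2)$ and the smooth bound $\kappa=1+b_1$.

## 4 Future work and final remarks

We have obtained necessary conditions for the 3D final open pit problem with active slope constraints, which answers the question raised in [2] for maximal slopes satisfying the assumptions of Sect. 2.2. Under (H) and the hypotheses of Remark 1, they characterize first-order optimality. The one-sided conditions hold in 3D because each fall line has zero area, so that capacity can be traded between lines in arbitrary proportions. In Example 1 this fails, since a part of the wall of positive measure is tied to a single point.

Several questions remain. We have not treated maximal slopes that vanish, that jump between rock types, or that depend on the direction of the wall. Outside the concave case our converse gives only first-order optimality, so second-order conditions are a natural next step. It would also be useful to extend the fall line conditions to the dynamic problem of [1], and to use them in an indirect numerical method.
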